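\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\T}{\mathbb T}
\newcommand{\V}{\mathbb V}
\newcommand{\bv}{\mathbf v}
\newcommand{\ve}{\mathbf v_{\mathrm e}}
\newcommand{\pe}{p_{\mathrm e}}
\newcommand{\qe}{q_{\mathrm e}}
\newcommand{\rt}{\mathsf t}
\newcommand{\add}{\mathrel{{+}{=}}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{A gas network on which state constrained optimal boundary control admits no computable time horizon}
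\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bongarti and Hinterm\"uller developed a short-time theory for tracking problems governed by the isothermal semilinear Euler system on a tree, with box constraints on pressure and flux. An obstruction to a quantitative long-time theory is given here. For every Turing machine, every $\varepsilon\in(0,1/2)$ and every bound on the control amplitude, a passive tree, a box and an explicit sequence of time-periodic targets are constructed. While the horizon lies between a fixed constant and the running time of the machine on input $n$, no feasible control saves more than the fraction $\varepsilon$ of the cost for the $n$th target, compared with leaving the controls constant. If the machine halts, all but the fraction $\varepsilon$ can be saved, provided that the horizon and the $H^2$ bound on the controls are large and the regularization is small. Thus, on one fixed network, the horizon needed to halve the cost has no computable bound, and the unregularized long-run optimal cost cannot be approximated by an algorithm. Both conclusions persist under all dilations of the constraints by factors in $[1/2,2]$.
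\end{abstract}

\noindent{\bf Keywords:} optimal boundary control, gas networks, semilinear Euler equation, pointwise state constraints, long time horizons, undecidability

\section{Introduction}

This paper asks how long it can take to steer a gas network towards a target without violating pressure and flux bounds. To fix ideas, consider one horizontal pipe $(0,L)$ and normalize the speed of sound to one. Pressure $p$ and flux $q$ satisfy
\begin{equation}\label{euler}
p_t+q_x=0,\qquad q_t+p_x=-\beta\,\frac{q|q|}{p},
\end{equation}
where $\beta>0$ measures friction. The gas starts from a steady state, and the control $\Phi$ consists of $p(\cdot,0)$ and $q(\cdot,L)$. One minimizes the squared $L^2$ distance to a target over a time interval $(0,T)$, plus a control cost, while $(p,q)$ has to stay in a rectangle.

Bongarti and Hinterm\"uller \cite{BH} treat this problem on trees, with controls that are small in amplitude and lie in a ball of $H^2(0,T)$. For small $T$ they obtain classical states, optimal controls and a first-order optimality system. The system is normal for almost every dilation of the state constraints. The restriction to small $T$ matters in practice, since a network needs time to respond. One would therefore like a version for long horizons, including an estimate, however crude, of how large $T$ has to be before the optimal cost is close to the best achievable one.

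Several results point in this direction. Turnpike estimates, which compare long-horizon problems with static ones, hold for linear hyperbolic systems \cite{GH}. They were recently proved for the isothermal Euler equations on two pipes joined by a compressor, with small data, a steady target and no state constraints \cite{GHSZ}. Periodic trajectories of the semilinear model in a pipe are studied in \cite{ZB}. For the linearized system on a network, even state constrained games have equilibria \cite{BH2}. Moreover, trees are the easy case of the stationary theory: feasibility of a booking can be decided in polynomial time on trees \cite{LPS}, while it is coNP-hard in general \cite{Th}.

We show that for the problem of \cite{BH} no such estimate exists in general. There are two contributions.
\begin{itemize}
\item[(i)] We prove a realization theorem. Box constraints on a suitably designed passive tree force the flow to be nearly periodic. They also force certain amplitudes of the flow to obey, approximately, any prescribed finite system of local rules.
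\item[(ii)] We deduce that on one fixed tree the horizon needed for tracking can exceed the running time of a universal Turing machine. It is undecidable whether, for a given target and with horizon and regularization left free, control can remove $99\%$ of the cost or at most $1\%$.
\end{itemize}

Undecidability is familiar for piecewise linear and saturated control systems \cite{BT} and for linear systems with nonconvex control sets \cite{FOPSW}. In fluid mechanics it is known for particle paths of stationary Euler flows on a three-sphere with an adapted metric \cite{CMPP}. A logical hardness construction for boundary controllability of conservation laws, with the instance encoded in the flux function, appears in \cite{Geo}. Here the equation is \eqref{euler}, the constraints are constant intervals, and only the target varies with the instance. We know of no earlier undecidability result for gas networks.

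The proof borrows four ideas. The exchange of $t$ and $x$ comes from controllability theory \cite{Li,GHS}. Enlarging a family of maps by limits and commutators is standard in geometric control \cite{J}. The evaluation of products in registers with unknown contents is due to Ben-Or and Cleve \cite{BC}. Finally, computations are encoded by Wang tiles \cite{Be}, placed one at a time as in self-assembly \cite{W}.

Section \ref{setting} describes the control problem, and Section \ref{results} states and discusses the results. The realization theorem is proved in Section \ref{state}, and the bound on the horizon in Section \ref{control}.

\section{The state system and the control problem on a network}\label{setting}

We use the setting of \cite{BH}, with horizontal pipes and sound speed one. The network is a finite directed tree. Its $k$th pipe has length $L_k$, cross-section $A_k=D_k^2$ and friction $\beta_k>0$, and it carries \eqref{euler}. At each inner node the pressure is continuous, and the incoming and outgoing values of $A_kq^k$ balance. The control $\Phi$ collects the pressures at the entries and the fluxes at the exits. For $\bv=(p^k,q^k)_k$ we put
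\[
\|\bv\|^2=\sum_kA_k\int_0^{L_k}\big(|p^k|^2+|q^k|^2\big)\,dx,
\]
and $\|\bv\|_e^2$ denotes the contribution of the pipe $e$.

Let $\ve=(\pe^k,\qe^k)_k$ be a steady state with positive pressures and fluxes, and let $\Phi^{\mathrm e}$ be its control. A \emph{trajectory} on $[0,T]$ is a solution in $C([0,T];H^1)\cap C^1([0,T];L^2)$ with $p>0$ and $\bv(0)=\ve$.

A box $\mathbb K$ assigns a rectangle $[\underline p_k,\overline p_k]\times[\underline q_k,\overline q_k]$ to each pipe. As in \cite{BH}, it is \emph{suitable} if $\ve$ takes values in its interior, $\underline p_k>0$, and $\underline p_k+\pe^k(0)\le\overline p_k$. Let $\V^1$ be the set of continuous states with values in $\mathbb K$. The dilated constraint sets of \cite{BH}, centred at the steady state, are
\[
\V^\delta=(1-\delta)\ve+\delta\,\V^1,\qquad\delta>0.
\]
They increase with $\delta$. For a target $\bv_d$ and $T,\eta,\sigma,\kappa>0$, the problem reads
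\begin{equation}\label{P}\tag{$P$}
\begin{aligned}
\text{minimize}\quad&\frac12\int_0^T\|\bv(t)-\bv_d(t)\|^2dt+\frac\sigma2\|\Phi-\Phi^{\mathrm e}\|_{H^2(0,T)}^2\\
\text{subject to}\quad&\bv\in\V^\delta\text{ is a trajectory with control }\Phi,\\
&\|\Phi-\Phi^{\mathrm e}\|_{H^2(0,T)}\le\eta,\qquad\|\Phi-\Phi^{\mathrm e}\|_\infty\le\kappa .
\end{aligned}
\end{equation}
The steady state is always feasible. By the \emph{value} of \eqref{P} we mean the infimum.

\medskip\noindent{\bf Notation.} We write $\T=\R/\Z$, $\Gamma=\Q+\Q\sqrt2+\Q\sqrt3$ and $y_+=\max(y,0)$. The norm $\|\cdot\|_\infty$ is the supremum over all arguments and components.

\section{Main results and discussion}\label{results}

By a \emph{configuration} we mean a tree with one entry, three exits and only one node of degree larger than two, together with a steady state and a suitable box, all specified by algebraic numbers. For a Turing machine with inputs $n=1,2,\dots$, let $\rt(n)$ be its running time, with $\rt(n)=\infty$ if it does not halt.

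\begin{theorem}[\bf Lower bound for the horizon]\label{main}
Let a Turing machine and $\varepsilon,\kappa\in(0,1/2)$ be given. There are a configuration, constants $T_0,j_0>0$ and a computable sequence of Lipschitz targets $\bv_d^n$ with the following properties. The targets have a common time period, take values in the interior of $\mathbb K$, and satisfy $\frac12\|\ve-\bv_d^n(t)\|^2=j_0$ for all $n$ and $t$. For every $\delta\in[1/2,2]$, the value $V_n(T,\eta,\sigma)$ of \eqref{P} with target $\bv_d^n$ satisfies:
\begin{itemize}
\item[\bf(i)] If $T_0\le T\le\rt(n)$, then $V_n(T,\eta,\sigma)\ge(1-\varepsilon)j_0T$ for all $\eta,\sigma>0$.
\item[\bf(ii)] If $\rt(n)<\infty$, there are $T_n,\eta_n,\sigma_n>0$ such that $V_n(T,\eta,\sigma)\le\varepsilon j_0T$ whenever $T\ge T_n$, $\eta\ge\eta_n\sqrt T$ and $\sigma\le\sigma_n$.
\end{itemize}
\end{theorem}

Note that $j_0T$ is the cost of leaving the controls constant. The targets are given by the formulas \eqref{wave} and \eqref{chi}, and their Lipschitz constants grow only exponentially in $n$. To state the consequences, put
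\[
W_n(T)=\inf_{\eta,\sigma>0}\frac{V_n(T,\eta,\sigma)}{j_0T}\in[0,1],\qquad \overline W_n=\limsup_{T\to\infty}W_n(T).
\]

\begin{corollary}[\bf Undecidability]\label{cor}
For all $\varepsilon,\kappa\in(0,1/2)$ the configuration and the targets can be chosen so that the following holds for each $\delta\in[1/2,2]$.
\begin{itemize}
\item[\bf(i)] For every $n$, either $\overline W_n\le\varepsilon$ or $\overline W_n\ge1-\varepsilon$. No algorithm decides which.
\item[\bf(ii)] No computable function of $n$ bounds $T^*(n)=\inf\{T\ge T_0:W_n(T)\le1/2\}$ on the set where $T^*$ is finite.
\end{itemize}
\end{corollary}

\begin{proof}
Take a machine with undecidable halting set. By Theorem \ref{main}, the first alternative in (i) holds if $\rt(n)<\infty$, and the second holds otherwise. Also $T^*(n)\ge\rt(n)$, and $T^*(n)$ is finite when $\rt(n)$ is. A computable bound would therefore decide halting.
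\end{proof}

In particular, no estimate $W_n(T)\le\overline W_n+f(n)/T$ for $T\ge T_0$, of the kind supplied by turnpike theory, can hold with a computable $f$. In \cite{BH}, degenerate multipliers are avoided by discarding a null set of parameters $\delta$. That device does not help here, because the obstruction is present for all $\delta\in[1/2,2]$.

\begin{remark}
These are worst-case statements. The network has very many pipes, widely varying diameters and frictions, and lengths that satisfy exact arithmetic relations. The flux is allowed to change sign. The network depends on $\kappa$, and nothing is claimed for a fixed network as $\kappa\to0$. It is also essential that $\eta$ and $\sigma$ may depend on the target. On the other hand, the trajectories used for Theorem \ref{main}(ii) satisfy $|p-1|,|q|\le\kappa/2$, so they are subsonic and far from vacuum.
\end{remark}

The main tool is independent of computability. A \emph{pattern} with $r$ \emph{colours} is a continuous map $a=(a_1,\dots,a_r):\T\to[0,\infty)^r$. A \emph{system of rules} consists of a finite set $\mathcal D\subset\Gamma$ and continuous functions $\phi_1,\dots,\phi_r:[0,\infty)^{r\times\mathcal D}\to\R$. We write
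\[
\phi_i[a](\xi)=\phi_i\big((a_j(\xi+\tau))_{j\le r,\,\tau\in\mathcal D}\big).
\]
A pattern is \emph{admissible} if $a_i\le1$ and $a_i\,\phi_i[a]=0$ for all $i$. Thus the $i$th rule must hold wherever colour $i$ occurs.

The first colour will be visible as a modulated wave in an exit pipe $e_*$ of cross-section $A_*$, whose length is an odd integer $N>2r+2$. Given a scale $\mu>0$ and $z\in C(\T;\mathbb C)$, put $w_z(t)=2\re\big(z(t)e^{2\pi\mathrm i(r+1)t/N}\big)$. Let $\bv[z]$ equal $\ve$ outside $e_*$, and on $e_*$ let
\begin{equation}\label{wave}
\bv[z](t,x)=\ve(x)+\frac\mu2\big(w_z(t-x)+w_z(t+x),\ w_z(t-x)-w_z(t+x)\big).
\end{equation}
Since $\int_0^Nw_z^2=2N\int_\T|z|^2$, we have for all $t$
\begin{equation}\label{iso}
\|\bv[z](t)-\bv[z'](t)\|=\ell\,\|z-z'\|_{L^2(\T)},\qquad\ell=\mu\sqrt{2NA_*}.
\end{equation}

\begin{theorem}[\bf Realization of local rules]\label{real}
Let a system of rules and $\rho,\kappa\in(0,1)$ be given. There are a configuration with an exit pipe $e_*$ as above, a rational $\mu>0$ and a constant $L$ such that $\bv[z]$ takes values in the interior of $\mathbb K$ whenever $|z|\le1$, and the following holds.
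\begin{itemize}
\item[\bf(a)] For every trajectory $\bv\in\V^2$ on $[0,T]$ there are patterns $a^m$, indexed by the integers $0\le m\le T-L$, with $a^0=0$ and, for $m\ge1$,
\begin{equation}\label{hist}
\|a^m-a^{m-1}\|_\infty\le\rho,\qquad a_i^m(\xi)\ge\rho\ \Longrightarrow\ |\phi_i[a^m](\xi)|<\rho .
\end{equation}
Moreover, there are $z^m\in C(\T;\mathbb C)$ with $|z^m|=a_1^m$ and $\|\bv(t)-\bv[z^m](t)\|_{e_*}\le\rho\ell$ for $t\in[m-1,m]$, $m\ge1$.
\item[\bf(b)] Suppose that a continuous path of admissible patterns joins $0$ to $a$. Then there is a trajectory $\bv\in\V^{1/2}$ on $[0,\infty)$, with $|p-1|,|q|\le\kappa/2$ and with control in $W^{2,\infty}(0,\infty)$, such that $\|\bv(t)-\bv[a_1](t)\|\le\rho\ell$ for all large $t$.
\end{itemize}
\end{theorem}

\section{Realization of local rules by the state system}\label{state}

All boundary nodes are controlled, so we may construct solutions by integrating in $x$ and read off the controls afterwards. Every estimate below is in the supremum norm and is independent of the modulus of continuity of the data. This is what allows one network to serve all targets.

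We first work with a model for the rescaled deviation from the steady state,
\begin{equation}\label{model}
P_t+Q_x=0,\qquad Q_t+P_x=-b\,g(Q),\qquad g(Q)=(1+Q)|1+Q|-1 .
\end{equation}
Fix an odd integer $N\ge3$. A \emph{lossless pipe} has $b=0$, a rational cross-section $A$ and a length in $\Gamma$. A \emph{resistive pipe} has a rational $b>0$, cross-section $1$ and length $N$. A \emph{line} is a finite sequence of such pipes, parametrized by $x\in[0,L]$, with $P$ and $AQ$ continuous at the joints. The traces of $(P,AQ)$ at $x=0$ and $x=L$ are its \emph{input} and \emph{output}. If $\Sigma$ denotes the source term in the second equation, then on a pipe starting at $x=0$ continuous solutions are characterized by
\begin{equation}\label{char}
(P\pm Q)(t,x)=(P\pm Q)(t\mp x,0)+\int_0^x\Sigma(t\mp x\pm y,y)\,dy .
\end{equation}

\begin{lemma}\label{stab}
For each line and each $B>0$ there is $c_0\ge1$ with the following property. Let $(P^*,Q^*)$ solve \eqref{model} on $\R\times[0,L]$ and be bounded by $B$, and let $\theta\le1/c_0$. Make three perturbations of size at most $\theta$:
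\begin{itemize}
\item replace the input on $[t_1,t_2]$ by another continuous one;
\item prescribe continuous jumps of $AQ$ at the joints;
\item add a source $h(x,P,Q)$, whose size is measured on $|P|,|Q|\le B+2$, and which there is continuous on each pipe and Lipschitz in $(P,Q)$.
\end{itemize}
The perturbed problem has exactly one continuous solution on $\{t_1+x\le t\le t_2-x\}$, and it differs from $(P^*,Q^*)$ by at most $c_0\theta$.

Furthermore, consider a bounded solution on $\R\times[0,L]$ without jumps. If its input is in $W^{2,\infty}$ and the source is $C^{1,1}$ in $(P,Q)$, uniformly in $x$, then it is $C^1$ on each pipe and $W^{2,\infty}$ in $t$, uniformly in $x$.
\end{lemma}

\begin{proof}
Truncate $P$ and $Q$ at $\pm(B+2)$ in the source. Picard iteration in \eqref{char} solves the truncated problem uniquely, pipe after pipe. Gr\"onwall's inequality for the supremum in $t$ of the difference gives the bound $c_0\theta$. Here $c_0$ depends only on the lengths, the cross-sections and the Lipschitz constants of $bg$ on $[-B-2,B+2]$. Since $c_0\theta\le1$, the truncation is inactive. Any other continuous solution agrees with this one up to the first $x$ at which it reaches the level $B+2$, so it never reaches that level.

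For the last claim, apply Gr\"onwall's inequality to first and then to second differences in $t$ with step $s$. They are $O(s)$ and $O(s^2)$, because the second difference of the source is bounded by a multiple of the second difference of the solution plus $O(s^2)$. Hence the $t$-derivatives are continuous and Lipschitz in $t$. The $x$-derivatives are then continuous by \eqref{char}.
\end{proof}

By uniqueness, these local solutions can be patched together, and periodic inputs give periodic solutions of \eqref{model}.

\subsection{Linear analysis}

Let $X$ be the space of real continuous $N$-periodic functions, and let $(Z^\tau u)(t)=u(t+\tau)$. A \emph{filter} is a sum $F=\sum c_\tau Z^\tau$ over $\tau\in\Gamma/N\Z$ with real coefficients and finite norm $\sum|c_\tau|$. The filters form a commutative Banach algebra acting on $X$. We call $F$ symmetric if $c_{-\tau}=c_\tau$ and antisymmetric if $c_{-\tau}=-c_\tau$.

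The $k$th \emph{channel} of $u\in X$, for $|k|<N/2$, is
\[
U_k=\frac1N\sum_{j=0}^{N-1}e^{-2\pi\mathrm ijk/N}Z^ju .
\]
We have $u=\sum_kU_k$, $U_{-k}=\overline{U_k}$, $\|U_k\|_\infty\le\|u\|_\infty$ and $Z^1U_k=e^{2\pi\mathrm ik/N}U_k$. In particular $|U_k|$ is a function on $\T$, and channel indices add modulo $N$ under multiplication. Put $\Pi_0u=U_0$, and $\Pi_ku=2\re U_k$ for $k>0$. These are symmetric filters and complementary projections. For $k>0$ the coefficients of $\Pi_k$ sum to zero. Let $X_0=\ker\Pi_0$. Its elements have mean zero.

By \eqref{char}, a lossless pipe of length $\tau$ maps its input to its output by the matrix
\[
\mathbf T(A,\tau)=\begin{pmatrix}C_\tau&-S_\tau/A\\-AS_\tau&C_\tau\end{pmatrix},\qquad C_\tau=\frac{Z^\tau+Z^{-\tau}}2,\quad S_\tau=\frac{Z^\tau-Z^{-\tau}}2 .
\]
It has determinant one and inverse $\mathbf T(A,-\tau)$. On periodic inputs only $\tau$ modulo $N$ matters, so the inverse is again the matrix of a pipe. Hence the closure $\mathfrak G$ of the matrices of lossless lines is a group. It contains $\mathbf T(A,\tau)$ for all real $A>0$ and all $\tau\in\Gamma$.

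\begin{lemma}\label{group}
The group $\mathfrak G$ contains $\diag(e^F,e^{-F})$ for every symmetric filter $F$ with coefficient sum zero. It contains $\left(\begin{smallmatrix}1&F\\0&1\end{smallmatrix}\right)$ for every antisymmetric filter $F$.
\end{lemma}

\begin{proof}
Let $\mathfrak g$ consist of the matrices $Y$ with $e^{sY}\in\mathfrak G$ for all real $s$. If $G$ is a differentiable curve in $\mathfrak G$ with $G(0)=I$, then $G(s/n)^n\to e^{sG'(0)}$, so $G'(0)\in\mathfrak g$. Taking $G(s)=e^{sY}e^{sY'}$ shows that the closed set $\mathfrak g$ is a linear space. It is invariant under conjugation by $\diag(2,1)$, which maps $\mathbf T(A,\tau)$ to $\mathbf T(A/2,\tau)$.

The curve $G(s)=\mathbf T(e^s,\tau/2)\mathbf T(1,-\tau/2)$ has
\[
2G'(0)=\begin{pmatrix}C_\tau-1&S_\tau\\-S_\tau&1-C_\tau\end{pmatrix}.
\]
Replacing $\tau$ by $-\tau$ shows that the diagonal and off-diagonal parts both lie in $\mathfrak g$. A linear combination of the off-diagonal part and its conjugate gives $\left(\begin{smallmatrix}0&S_\tau\\0&0\end{smallmatrix}\right)\in\mathfrak g$. The filters in the statement equal $\sum c_\tau(C_\tau-1)$ and $\sum c_\tau S_\tau$, respectively.
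\end{proof}

In particular, $\diag(E,E^{-1})\in\mathfrak G$ whenever $E=\Pi_0+\sum_{k>0}\lambda_k\Pi_k$ with all $\lambda_k>0$.

Periodicity will be enforced by the \emph{horn}. This is the line of $N-1$ lossless pipes of length $1/2$ with cross-sections $A_j=(j+1)(j+2)$, $0\le j\le N-2$.

\begin{lemma}\label{horn}
Let $u$ be bounded and continuous, not necessarily periodic. For the input $(u,0)$, the value of $P$ at the end of the horn is $\frac1N\sum_{|j|\le(N-1)/2}Z^ju$.
\end{lemma}

\begin{proof}
Let $P_j$ be the trace of $P$ after $j$ pipes, and set $A_{-1}=0$. Eliminating the flux at the $j$th joint gives $(A_{j-1}+A_j)C_{1/2}P_j=A_{j-1}P_{j-1}+A_jP_{j+1}$. Thus $y_j=(j+1)P_j$ satisfies $y_{j+1}=2C_{1/2}y_j-y_{j-1}$, with $y_{-1}=0$ and $y_0=u$. By induction, $y_j=\sum_{i=0}^jZ^{i-j/2}u$.
\end{proof}

\subsection{Semilinear analysis}

\begin{definition}
Let $\Theta:X_0\to X_0$ be bounded on bounded sets. It is \emph{realizable} if, for each bounded $\mathcal B\subset X_0$ and each $\theta>0$, there is a line on which the solutions with inputs $(u,0)$, $u\in\mathcal B$, exist, are uniformly bounded, and have outputs within $\theta$ of $(\Theta u,0)$.
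\end{definition}

Realizability is preserved under limits that are uniform on bounded sets. It is also preserved under composition. To realize $\Theta_2\circ\Theta_1$, first choose a line for $\Theta_2$ on $\Theta_1(\mathcal B)$. Then choose the line for $\Theta_1$ so accurately that, by Lemma \ref{stab}, its error is still small after passing through the line for $\Theta_2$.

\begin{lemma}\label{fric}
Consider a resistive pipe with $b=\nu/N$ and input $(u,0)$, where $u\in X_0$ and $\|u\|_\infty\le1/2$. As $\nu\to0$, its output is
\[
\Big(u-\frac\nu4\big(u^2+\langle u^2\rangle\big),\ -\nu u\Big)+O(\nu^2),
\]
uniformly in $u$. Here $\langle\cdot\rangle$ denotes the mean.
\end{lemma}

\begin{proof}
Treat the friction as a perturbation in Lemma \ref{stab}. Then $Q(t\pm y,y)=\pm\frac12(u(t)-u(t\pm2y))+O(\nu)$. In particular $|Q|<1$, so $g(Q)=2Q+Q^2$. Since $\langle u\rangle=0$, periodicity and \eqref{char} give
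\[
(P\pm Q)(t,N)=u(t)-\frac\nu N\int_0^Ng(Q(t\pm y,y))\,dy=u(t)\mp\nu u(t)-\frac\nu4\big(u(t)^2+\langle u^2\rangle\big)+O(\nu^2).\qedhere
\]
\end{proof}

In the next two proofs we place a resistive pipe between two elements of $\mathfrak G$. For fixed $\nu$, these can be replaced by lossless lines at the price of an arbitrarily small error, by Lemma \ref{stab}.

\begin{lemma}\label{exp}
The map $e^F$ is realizable for every filter $F$.
\end{lemma}

\begin{proof}
If $F$ is symmetric, apply Lemma \ref{group} to $F(1-\Pi_0)$.

Let $F$ be antisymmetric. Choose $s>0$ with $\|su\|_\infty\le1/2$ on $\mathcal B$, and put $E=\Pi_0+s(1-\Pi_0)$. Apply in turn $\diag(E,E^{-1})$, the pipe of Lemma \ref{fric}, the matrix $\left(\begin{smallmatrix}1&-F/\nu\\0&1\end{smallmatrix}\right)$ and $\diag(E^{-1},E)$. The output is $((1+F)u,0)+O(\nu)$. So $1+F$ is realizable, and hence so is $e^F=\lim(1+F/n)^n$.

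A general filter is the sum of a symmetric and an antisymmetric one, and filters commute.
\end{proof}

The filter $F=\frac2N\sum_{j=0}^{N-1}\sin(2\pi jk/N)Z^j$, with $k>0$, multiplies the channels $\pm k$ by $\pm\mathrm i$ and annihilates the others. Thus $e^{\pi F}=1-2\Pi_k$. It follows that multiplying the channels $\pm k$ by any nonzero real number is realizable. So is $\Pi_k=\lim_{s\to\infty}e^{-s(1-\Pi_k)}$.

If an expression $f=f(u)$ satisfies $Z^1f=e^{2\pi\mathrm il/N}f$, we write $[U_l\add f]$ for the map $u\mapsto u+2\re f$. It changes only the channels $\pm l$.

\begin{lemma}\label{gate}
Let $j>0$, $k\ne0$ and $l=j+k$ be integers of modulus less than $N/4$. Assume that $k>0$ or $l>2|k|$. Then $[U_l\add\lambda U_jU_k]$ is realizable for all $\lambda\in\R$. If $j\ne k$, then $[U_l\add U_j\,FU_k]$ is realizable for every filter $F$.
\end{lemma}

\begin{proof}
Let $\Pi$ be the projection onto the channels $\pm j,\pm k$, none of which is $l$. Choose $s>0$ with $\|s\Pi u\|_\infty\le1/4$ on $\mathcal B$, and put
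\[
E=\Pi_0+s\Pi+\frac{\nu s^2}4\Pi_l+\sqrt\nu\,(1-\Pi_0-\Pi-\Pi_l).
\]
Then $Eu=s\Pi u+O(\sqrt\nu)$ on $\mathcal B$, and $\frac\nu4E^{-1}=s^{-2}\Pi_l+O(\sqrt\nu)$. Apply $\diag(E,E^{-1})$, the pipe of Lemma \ref{fric}, and $\diag(E^{-1},E)$. Since $\Pi_l$ annihilates constants, the output is
\[
\big(u-\Pi_l[(\Pi u)^2],\ 0\big)+O(\sqrt\nu).
\]
By assumption, $j+k$ is the only way to write $l$ modulo $N$ as a sum of two numbers from $\{\pm j,\pm k\}$, up to order. This proves the first claim with $\lambda=-1$ if $j=k$, and with $\lambda=-2$ otherwise. Conjugating by a real rescaling of the channels $\pm l$ gives all $\lambda\ne0$, and $\lambda=0$ is trivial.

Let $j\ne k$, so that $j\ne|k|$. Consider the filters $F$ for which $[U_l\add U_jFU_k]$ is realizable. They form a closed linear space: composition adds them, and the conjugation just used multiplies them by scalars. Conjugating $[U_l\add U_jU_k]$ by $e^{F\Pi_{|k|}}$ shows that this space contains every $e^F$. Hence it contains $F=\lim_{s\to0}(e^{sF}-1)/s$.
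\end{proof}

We store colour $i$ in channel $k_i=r+i$, so that $r<k_i\le2r$.

\begin{proposition}\label{poly}
Let $\psi_1,\dots,\psi_r$ be real polynomials of degree at most $d$ in finitely many of the quantities $|Z^\tau U_{k_j}|^2$, $\tau\in\Gamma$. If $N>8r(2d+4)$, then the map
\begin{equation}\label{Theta}
\Theta u=u+\sum_{i=1}^r2\re\big(U_{k_i}^4\psi_i\big)
\end{equation}
is realizable.
\end{proposition}

\begin{proof}
The $i$th term changes only the channels $\pm4k_i$, on which no term depends. By composition it therefore suffices to realize $[U_{4k_i}\add\lambda f]$ for a monomial $f=U_{k_i}^4\prod|Z^\tau U_{k_j}|^2$.

Order the linear factors $f_1,f_2,\dots$ of $f$ as follows: first the four factors $U_{k_i}$, then the factors $Z^\tau U_{k_j}$, and then their conjugates $Z^\tau U_{-k_j}$. Let $l_n$ be the sum of the channel indices of the first $n$ factors. Then $2r<l_n<N/4$ for $n\ge2$. If $f_n$ is a conjugate factor, then $l_n\ge4k_i>4r$. So Lemma \ref{gate} shows that
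\[
H_n(\lambda)=[U_{l_{n+1}}\add\lambda U_{l_n}f_{n+1}],\qquad n\ge2,
\]
is realizable. Put $G_n(\lambda)=[U_{l_n}\add\lambda f_1\cdots f_n]$. The same lemma covers $G_2(\lambda)$. Applying $H_n(-\lambda)$, $G_n(1)$, $H_n(\lambda)$, $G_n(-1)$ in this order gives $G_{n+1}(\lambda)$, whatever the initial content of channel $l_n$. This is the identity of \cite{BC}, and induction finishes the proof.
\end{proof}

\subsection{Construction of the network}

We now prove Theorem \ref{real}. The parameters are chosen in the order $R$, $\Lambda$, $\psi_i$, $N$, the main line, $A_*$, $\vartheta$, $\mu$.

\medskip\noindent{\bf The main line.} Put $R=10r$ and fix $\Lambda>(10R+(4R)^4)/\rho^5$. By the Weierstrass theorem there are polynomials $\psi_i$ in the squares of the variables with
\begin{equation}\label{approx}
|\psi_i-\phi_i|\le1/\Lambda\quad\text{on }[0,4R]^{r\times\mathcal D}.
\end{equation}
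Fix an odd $N$ as in Proposition \ref{poly}. Let $\Theta$ be given by \eqref{Theta}, and let $E=1+(\Lambda-1)\sum_i\Pi_{4k_i}$. A \emph{test pipe} is a lossless pipe of cross-section $1$ and length $N$. It acts as the identity on periodic inputs. The main line starts at a node $v_1$ and consists of:
\begin{enumerate}
\item the horn, which ends at a node $v_2$;
\item the pipes of the horn in reverse order, with lengths $N-1/2$, which undo the horn on periodic inputs;
\item a line realizing $E$, followed by a test pipe;
\item a line realizing $E\Theta E^{-1}$, followed by a second test pipe;
\item a line realizing $\Pi_{k_1}$, followed by the lossless pipe $e_*$ of length $N$ and cross-section $A_*\ge1$.
\end{enumerate}
We choose the three realizing lines from last to first, as for a composition, so that the following holds. For $u\in X_0$ with $\|u\|_\infty\le4R$, the solution of \eqref{model} with input $(u,0)$ exists and is bounded by some $B\ge R$ independent of $u$ and $A_*$. In the first test pipe, the second test pipe and $e_*$, with local coordinate $x$, it satisfies
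\begin{equation}\label{three}
|(P\pm Q)(t,x)-w(t\mp x)|\le\rho/2,\qquad w=Eu,\quad E\Theta u,\quad\Pi_{k_1}u,\quad\text{respectively}.
\end{equation}
We call it the \emph{reference solution} of $u$. By Lemma \ref{horn}, it has $P=0$ at $v_2$.

Let $L$ be the length of the main line, and let $\mathrm{vol}$ be the sum of $A_kL_k$ over its pipes other than $e_*$. Fix an integer $A_*$ with
\begin{equation}\label{Astar}
2(B+1)^2(\mathrm{vol}+3)\le NA_*\rho^2 .
\end{equation}

\medskip\noindent{\bf The tree and the steady state.} Let $\vartheta,\mu\in(0,1)$ be rational. We add three pipes of length one, with $b=0$. The \emph{entry pipe} has cross-section $\vartheta$ and leads from the entry to $v_1$. Two \emph{side pipes} of cross-section one lead from $v_2$ to two exits. The end of $e_*$ is the third exit.

Each pipe receives the friction $\beta=1+b/\mu$. The steady state has entry pressure $1$. Its total flux $A\qe$ is $3\mu$ upstream of $v_2$ and $\mu$ in every other pipe. Since $(\pe^2)'=-2\beta\qe^2$, for fixed $\vartheta$ we have $\pe=1-O(\mu)$, and the pressure drop along a side pipe is $O(\mu^2)$.

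Write $\bv=\ve+\mu(P,Q)$ and $\bar q=\qe/\mu$. Then \eqref{euler} becomes $P_t+Q_x=0$ and
\begin{equation}\label{scaled}
Q_t+P_x=-(b+\mu)\Big(\frac{(\bar q+Q)|\bar q+Q|}{\pe+\mu P}-\frac{\bar q^2}{\pe}\Big)=-b\,g(Q)+h(x,P,Q).
\end{equation}
The number $\bar q$ is independent of $\mu$ and equals $1$ in the resistive pipes. Hence, on bounded sets and for small $\mu$, the term $h$ is $O(\mu)$ and is $C^{1,1}$ in $(P,Q)$. Also $h(x,0,0)=0$.

\medskip\noindent{\bf The box.} The pressure interval is $[1/2,2]$ and the flux interval is $[-1,1]$, except for the following entries.
\begin{center}
\begin{tabular}{lll}
pipe&pressure interval&flux interval\\\hline
entry pipe&$[\pe(v_1)-\mu R,\ 2]$&$[\qe-\mu R,\ \qe+\mu R]$\\
first pipe of the horn&$[\mu R,\ \pe(v_1)+\mu R]$&\\
first side pipe&$[\pe(v_2)-\mu\vartheta,\ 2]$&$[\qe-\mu\vartheta,\ \qe+\mu\vartheta]$\\
second side pipe&$[\mu\vartheta,\ \pe(v_2)+\mu\vartheta]$&$[\qe-\mu\vartheta,\ \qe+\mu\vartheta]$\\
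both test pipes&&$[\qe-\mu R,\ \qe+\mu R]$
\end{tabular}
\end{center}
For small $\mu$ this box is suitable, and its interior contains the values of $\bv[z]$ for $|z|\le1$. All data are algebraic.

\begin{proof}[Proof of Theorem \ref{real}(a)]
Let $\mu$ be so small that $|h|\le\vartheta$ on the bounded sets that occur below. The constants in $O(\vartheta)$ then depend only on $R$ and the main line. Extend the trajectory by $\ve$ to negative times. Put $u(t)=P(t,v_1)$, and extend $u$ by a constant beyond $T$. Membership in $\V^2$ gives:
\begin{itemize}
\item $|u|\le2R$ and $|AQ|\le2R\vartheta$ at $v_1$;
\item $|P|\le2\vartheta$ at $v_2$, where $AQ$ jumps by at most $4\vartheta$ along the main line;
\item $|Q|\le2R$ in the test pipes.
\end{itemize}
Lemmas \ref{stab} and \ref{horn}, applied to the horn, yield $\sum_{j=0}^{N-1}u(t-j)=O(\vartheta)$ for $t\le T$. Subtracting the same relation at $t-1$, we get $u(t)-u(t-N)=O(\vartheta)$.

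Let $\zeta(t)=(1-|t+N|/N)_+$. Its translates by $N\Z$ sum to one. For $0\le m\le T-L$ define
\[
\tilde u^m(t)=\sum_{l\in\Z}\zeta(t+lN-m)\,u(t+lN),\qquad u^m=(1-\Pi_0)\tilde u^m\in X_0 .
\]
Then $\|u^m\|_\infty\le4R$ and $u^0=0$. The two relations above show that $u^m(t)-u(t)=O(\vartheta)$ for $t\in[m-N-L,m+L]$. In particular $\|u^m-u^{m-1}\|_\infty=O(\vartheta)$. By Lemma \ref{stab}, on the main line and for $t\in[m-N,m]$, the pair $(P,Q)$ is within $O(\vartheta)$ of the reference solution of $u^m$. We fix $\vartheta$ so small that $\|u^m-u^{m-1}\|_\infty\le\rho$, and that $(P,Q)$ satisfies \eqref{three} for $u^m$ at these times, with $\rho$ in place of $\rho/2$.

Let $U_k$ be the channels of $u^m$. Set $a_i^m=|U_{k_i}|$ and $z^m(t)=e^{-2\pi\mathrm ik_1t/N}U_{k_1}(t)$, so that $w_{z^m}=\Pi_{k_1}u^m$. The first part of \eqref{hist} follows, and so does
\[
\|\bv(t)-\bv[z^m](t)\|_{e_*}^2\le A_*N\mu^2\rho^2=\rho^2\ell^2/2 .
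\]
In each test pipe we obtain $|w(t-x)-w(t+x)|\le4R+2\le5R$ for $t\in[m-N,m]$ and $x\in[0,N]$. So the oscillation of $w$ is at most $5R$. As $w$ has mean zero, $\|w\|_\infty\le5R$. Channel $4k_i$ of $Eu^m$ and of $E\Theta u^m$ therefore gives
\[
\Lambda|U_{4k_i}|\le5R,\qquad\Lambda|U_{4k_i}+U_{k_i}^4\psi_i|\le5R .
\]
With \eqref{approx} we conclude that $(a_i^m)^4|\phi_i[a^m]|\le(10R+(4R)^4)/\Lambda<\rho^5$. This is the second part of \eqref{hist}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{real}(b)]
Now $\vartheta$ is fixed. The constants in $O(\mu)$ may depend on $\vartheta$, but not on the path $a^s$, $0\le s\le1$. Put
\[
u^s(t)=\sum_i2a_i^s(t)\cos(2\pi k_it/N).
\]
Then $u^s\in X_0$, $|U_{k_i}|=a_i^s$, $Eu^s=u^s$ and $\|u^s\|_\infty\le2r$. Admissibility and \eqref{approx} give $|U_{k_i}^4\psi_i|\le1/\Lambda$, so $\|E\Theta u^s\|_\infty\le4r$.

Choose a continuous function $s(t)$ that equals $0$ for $t\le L+2$ and $1$ for large $t$. Let it vary so slowly that $\|u^{s(t)}-u^{s(t')}\|_\infty\le\mu$ for $|t-t'|\le L$. The function $u^{s(t)}(t)$ is bounded and uniformly continuous. By mollification we find $u\in W^{2,\infty}(\R)$ within $\mu$ of it, with $u=0$ for $t\le L+1$.

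Solve \eqref{scaled} along the main line with input $(u,0)$. By Lemma \ref{stab} the solution exists for all $t$, and at time $t$ it is within $O(\mu)$ of the reference solution of $u^{s(t)}$. In particular $P(\cdot,v_2)=O(\mu)$. In the side pipes, solve \eqref{scaled} with input $(P(\cdot,v_2),0)$. In the entry pipe, solve it backwards in $x$ from the data $(u,0)$ at $v_1$. All node conditions hold, and $(P,Q)$ vanishes for $t\le0$ by uniqueness. By the last part of Lemma \ref{stab}, we have a trajectory with control in $W^{2,\infty}$.

For small $\mu$, the quantities $|P|$ and $|Q|$ are at most $\vartheta/4$ in the side pipes. They are at most $4r+1\le R/2$ in the other pipes of the table, and at most $B+1$ everywhere. Decreasing $\mu$ if necessary, we obtain that $\ve+2\mu(P,Q)$ takes values in $\mathbb K$, that is, $\bv\in\V^{1/2}$. We also obtain $|p-1|,|q|\le\kappa/2$.

For large $t$, \eqref{three} holds for $u^1$ with $\rho$ in place of $\rho/2$. So $e_*$ contributes at most $\rho^2\ell^2/2$ to $\|\bv(t)-\bv[a_1](t)\|^2$. By \eqref{Astar}, the other pipes together contribute at most the same amount.
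\end{proof}

\section{The optimal control problem on long horizons}\label{control}

\subsection{Targets and rules}

Fix an integer $K\ge1000/\varepsilon$ and put $\rho=K^{-2}$. We encode $n$ by the word
\[
\omega_n=1^{K^n}0^{K^{n+1}-K^n}.
\]
Let $h_n=1/(5K^{n+1})$. Since $|2j^2-l^2|\ge1$ for integers $j\ge1$ and $l$, we have $\dist(j\sqrt2,\Z)\ge1/(4j)$. Hence
\begin{equation}\label{tower}
\text{the arcs }[0,h_n]+j\sqrt2,\quad0\le j\le K^{n+1}+1,\quad\text{are pairwise disjoint in }\T.
\end{equation}
The targets will be
\begin{equation}\label{chi}
\bv_d^n=\bv[\chi_n],\qquad\chi_n(\xi)=\sum_{j=1}^{K^n}\Big(1-\frac4{h_n}\dist_\T\big(\xi,\tfrac12h_n+j\sqrt2\big)\Big)_+ .
\end{equation}
We have $0\le\chi_n\le1$ and $\int_\T\chi_n^2=K^nh_n/6=1/(30K)$.

From the given machine we build a deterministic machine $\mathsf M'$ with one semi-infinite tape, whose first cell holds an end marker. It starts on the marker, followed by a word $\omega\#$ with $\omega\in\{0,1\}^*$. It halts exactly when $\omega=\omega_n$ for some $n$ with $\rt(n)<\infty$. In that case it takes at least $\rt(n)$ steps and stops on the marker.

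We write a tape as a word, attaching the state of $\mathsf M'$ to the scanned symbol. The marker, with or without a state, is called a \emph{left symbol}. With the initial state it is $\mathsf S$, and with the halting state it is $\mathsf H\ne\mathsf S$. We close the tape by a wall $\dashv$ and let the head disappear if it moves onto the wall. With $\sqcup$ for the blank, the initial tapes are
\begin{equation}\label{init}
\mathsf S\,\omega\,\#\,{\sqcup}\cdots{\sqcup}\,{\dashv},
\end{equation}
with any number of blanks. One step replaces each symbol $y$ by a function $\Delta(y_-,y,y_+)$ of $y$ and its neighbours. We define $\Delta$ on all triples so that it equals $\dashv$ exactly when $y$ does, and so that for a left symbol $y$ it is a left symbol independent of $y_-$.

A \emph{tile} is a quadruple $(y_-,y,y_+,f)$ with a flag $f\in\{\text{first},\text{inner},\text{last}\}$, subject to two restrictions. If $f=\text{first}$ and $y$ is not the wall, then $yy_+$ occurs in some word \eqref{init}. If $f=\text{last}$ and $y$ is a left symbol, then $y=\mathsf H$. A \emph{start tile} has $y=\mathsf S$ and $f=\text{first}$.

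The colours are divided into five \emph{layers}: the set $\{\star\}$, where $\star$ is colour number $1$; the set $\{\circ,\diamond\}$; the \emph{letters} $\{0,1,\#\}$; and two separate copies of the set of tiles. A colour at $\xi\in\T$ has the following \emph{requirements}.
\begin{itemize}
\item[(R1)] $\star$ requires $\circ$ at $\xi$.
\item[(R2)] $\circ$ requires the letter $1$ at $\xi$. It also requires $\circ$ or $\diamond$ at $\xi-\sqrt2$.
\item[(R3)] Each of $\diamond$, $0$, $1$ requires a letter at $\xi+\sqrt2$.
\item[(R4)] A tile $(y_-,y,y_+,f)$, where $y$ is not the wall, requires a tile $(y,y_+,\cdot,f)$ of the same copy at $\xi+\sqrt2$.
\item[(R5)] A tile with $f\ne\text{last}$ requires a tile $(\cdot,\Delta(y_-,y,y_+),\cdot,f')$ of the same copy, with $f'\ne\text{first}$, at $\xi+\sqrt3$.
\item[(R6)] A tile with $f=\text{first}$ and $y\in\{0,1,\#\}$ requires the letter $y$ at $\xi$.
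\item[(R7)] $\diamond$ requires $\diamond$, or a start tile of either copy, at $\xi$.
\end{itemize}
Each requirement is a pair $(S,\tau)$, consisting of a set of colours and a shift. Except in (R7), $S$ lies in a single layer. With $\max\emptyset=0$, define
\begin{equation}\label{rules}
\phi_i[a](\xi)=\sum_{\substack{j\ne i\\j\text{ in the layer of }i}}a_j(\xi)+\sum_{\substack{\text{requirements}\\(S,\tau)\text{ of }i}}\Big(1-\max_{j\in S}a_j(\xi+\tau)\Big)_+ .
\end{equation}
The effect of (R7) is that a computation is needed only where $a_\diamond$ lies strictly between $0$ and $1$. This allows an arbitrarily long computation to govern a target of fixed norm.

We apply Theorem \ref{real} to \eqref{rules}, $\rho$ and $\kappa$. The resulting configuration does not depend on $n$. By \eqref{iso}, the targets \eqref{chi} have the properties listed at the beginning of Theorem \ref{main}, with $j_0=\ell^2/(60K)$.

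\subsection{The lower bound}

Let $a^m$ be patterns with $a^0=0$ that satisfy \eqref{hist}. Call colour $i$ \emph{present} at $\xi$ at stage $m$ if $a_i^m(\xi)\ge\rho$, and \emph{full} if $a_i^m(\xi)>1-\rho$. By \eqref{hist} and \eqref{rules}, three facts hold:
\begin{itemize}
\item at most one colour of each layer is present at a point;
\item each requirement of a present colour is met by a full colour;
\item a colour that is full at stage $m$ is present at the same point at stage $m-1$.
\end{itemize}

A \emph{chain} of length $H$ is a sequence $c_0,\dots,c_H$ of present colours, each with its position, in which $c_{j+1}$ meets one of the requirements (R1)--(R6) of $c_j$.

\begin{lemma}\label{chain}
In a chain at stage $m$, the members $c_1,\dots,c_H$ are full, and $H<m$.
\end{lemma}

\begin{proof}
The requirement met by $c_{j+1}$ is also met by a full colour. That colour has the same layer and position as $c_{j+1}$, so it is $c_{j+1}$. Hence $c_1,\dots,c_H$ is a chain at stage $m-1$. Iterate, and recall that nothing is present at stage $0$.
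\end{proof}

\begin{lemma}\label{sound}
Let $\star$ be present at $\xi$ at stage $m$. Then $\xi=\xi_0+j\sqrt2$ with $1\le j\le K^n$, where $\rt(n)<m$ and the letters present at $\xi_0+\sqrt2,\xi_0+2\sqrt2,\dots$ begin with $\omega_n\#$.
\end{lemma}

\begin{proof}
Follow (R1) and (R2). By Lemma \ref{chain} we arrive at $\diamond$ at a point $\xi_0=\xi-j\sqrt2$ with $j\ge1$, and the letter $1$ is present at $\xi_0+\sqrt2,\dots,\xi$. Following (R3) from $\xi_0$, we read a finite word $\omega\#$ that begins with $1^j$. Its letters are full.

If $\diamond$ is also full, then $\diamond$ and the same word are present one stage earlier, and the argument can be repeated. So there is a stage $m'\le m$ at which $\diamond$ and $\omega\#$ are present in these positions and $\diamond$ is not full. By (R7), a start tile is then present at $\xi_0$.

We stay at stage $m'$ and in the copy of this tile. Following (R4), we find a finite row of tiles with flag ``first''. Their middle symbols form a word \eqref{init}, which by (R6) contains our $\omega$. Above any row whose flag is not ``last'', (R5) provides a row of the same width. By (R4), the tiles in a row share their flag and record their neighbours correctly. Hence successive rows are successive tapes of $\mathsf M'$.

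The first column is a chain, so a row with flag ``last'' occurs after fewer than $m'$ steps. It begins with a left symbol, which must be $\mathsf H$. In particular the head has never met the wall, and $\mathsf M'$ halts on $\omega$ in fewer than $m$ steps. Therefore $\omega=\omega_n$ with $\rt(n)<m$, and $j\le K^n$.
\end{proof}

\begin{lemma}\label{far}
If $m\le\rt(n)$, then $\displaystyle\int_\T(a_\star^m-\chi_n)^2\ge\frac1{30K}\Big(1-\frac{240}K\Big)$.
\end{lemma}

\begin{proof}
Let $\mathcal O=\{a_\star^m\ge\rho\}$ and $\mathcal F=\{\chi_n>0\}$. We claim that $|\mathcal O\cap\mathcal F|\le6/K^2$. Identify an orbit $\xi+\Z\sqrt2$ with $\Z$. A \emph{block} of order $k$ is a set of $K^{k+1}$ consecutive integers, and its \emph{front} consists of the first $K^k$ of them.

By \eqref{tower}, the points of $\mathcal F$ on the orbit lie in the fronts of a family of disjoint blocks of order $n$. By Lemma \ref{sound}, the points of $\mathcal O$ lie in the fronts of blocks that carry words $\omega_k$ followed by $\#$, with $\rt(k)<m$. These blocks have length less than $m$, and $k\ne n$. They are also disjoint: two overlapping ones end before the same $\#$, so they have the same number of zeros and coincide.

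A point of $\mathcal O\cap\mathcal F$ thus lies in the fronts of two blocks of different orders, one from each family. Assign it to the larger block. If this block has a front of length $l$, then the smaller blocks of the other family that meet this front lie in an interval of length $3l$. Their fronts contain at most $3l/K$ points. The fronts of either family occupy at most the fraction $1/K$ of a long interval, up to a bounded error. Hence among $M$ consecutive points of the orbit at most $6M/K^2+O(1)$ belong to $\mathcal O\cap\mathcal F$, uniformly in $\xi$. Integrating over $\xi$ and letting $M\to\infty$ proves the claim.

Consequently,
\[
\int_\T(a_\star^m-\chi_n)^2\ge\int_{\T\setminus\mathcal O}(\chi_n^2-2\rho)\ge\frac1{30K}-\frac6{K^2}-\frac2{K^2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(i)]
Put $T_0=2(L+1)/\varepsilon$ and let $T_0\le T\le\rt(n)$. A feasible trajectory lies in $\V^2$, so Theorem \ref{real}(a) applies. Each $t\in[0,T-L-1]$ lies in some $[m-1,m]$ with $1\le m\le T-L$. We have $|z^m-\chi_n|\ge|a_\star^m-\chi_n|$ and $\rho\sqrt{30K}\le1/K$. By \eqref{iso}, Lemma \ref{far} and the triangle inequality on $e_*$,
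\[
\|\bv(t)-\bv_d^n(t)\|\ge\ell\|z^m-\chi_n\|_{L^2(\T)}-\rho\ell\ge\frac\ell{\sqrt{30K}}\Big(1-\frac{241}K\Big).
\]
The tracking term alone is therefore at least $(1-482/K)\,j_0\,(T-L-1)\ge(1-\varepsilon)j_0T$.
\end{proof}

\subsection{The upper bound}

\begin{lemma}\label{path}
If $\rt(n)<\infty$, then a continuous path of admissible patterns joins $0$ to a pattern with $a_\star=\chi_n$.
\end{lemma}

\begin{proof}
For the rules \eqref{rules}, a pattern with values in $[0,1]$ is admissible if the following holds wherever a colour is positive: the other colours of its layer vanish, and each of its requirements is met with amplitude one.

We use one device repeatedly. Let $I'$ be a compact arc in an open arc $I$, and take a finite list of colours with offsets. Choose one continuous cutoff with values in $[0,1]$ for each entry. The cutoffs are supported in $I$, equal one on $I'$, and each equals one on the support of the next. To \emph{raise the list on $(I',I)$} means to treat the entries in turn: we add $s$ times the cutoff, translated by the offset, to the amplitude of the colour, while $s$ runs from $0$ to $1$. A requirement that is met by an earlier entry then holds throughout.

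Write $h=h_n$. Take enough blanks in \eqref{init} for the halting computation of $\mathsf M'$ on $\omega_n$. This computation gives a rectangle of tiles that satisfies (R4) and (R5). The tile in column $i\ge0$ and row $j\ge0$ receives the offset $i\sqrt2+j\sqrt3$. These offsets are distinct in $\T$, because $1,\sqrt2,\sqrt3$ are rationally independent. Choose $0<\gamma<h/20$ such that their mutual distances exceed $4\gamma$. The path has six parts.
\begin{enumerate}
\item Raise the letters of $\omega_n\#$, with offsets $\sqrt2,2\sqrt2,\dots$, from right to left on $([h/10,9h/10],(0,h))$.
\item In both copies, raise the rectangle on the arcs with centre $h/5$ and radii $\gamma$ and $2\gamma$. Proceed from the last row to the first, and from right to left within each row.
\item Increase $a_\diamond$ linearly to $(1-\dist_\T(\cdot,h/5)/\gamma)_+$.
\item Let $x$ run from $h/5$ to $4h/5$. Set $a_\diamond=(1-\dist_\T(\cdot,[h/5,x])/\gamma)_+$, and translate all amplitudes of the second copy of the tiles by $x-h/5$.
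\item Raise $\circ$, with offsets $\sqrt2,\dots,K^n\sqrt2$, from left to right on $([h/4,3h/4],(h/5,4h/5))$.
\item Increase $a_\star$ linearly to $\chi_n$.
\end{enumerate}
Different colours of one layer never overlap, by \eqref{tower} and the choice of $\gamma$. Up to the offsets, $\diamond$ and the tiles stay within $[h/10,9h/10]$, where the letters have amplitude one. This gives (R3) for $\diamond$, and (R6). Wherever $0<a_\diamond<1$, we are within $\gamma$ of $h/5$ or of $x$, and there a start tile has amplitude one. This gives (R7). The remaining requirements hold by the order of the steps and the nesting of the arcs.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(ii)]
Lemma \ref{path} and Theorem \ref{real}(b) provide a trajectory in $\V^{1/2}\subset\V^\delta$. Its control satisfies $\|\Phi-\Phi^{\mathrm e}\|_\infty\le\kappa$, and $\|\Phi-\Phi^{\mathrm e}\|_{H^2(0,T)}^2\le\eta_n^2T$ for some $\eta_n>0$ and all $T$. So it is feasible when $\eta\ge\eta_n\sqrt T$. For large $t$,
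\[
\tfrac12\|\bv(t)-\bv_d^n(t)\|^2\le\tfrac12\rho^2\ell^2=30K^{-3}j_0\le\varepsilon j_0/3 .
\]
Its cost is therefore at most $c_n+\varepsilon j_0T/3+\sigma\eta_n^2T/2$, with $c_n$ independent of $T$. This is at most $\varepsilon j_0T$ for large $T$ and small $\sigma$.
\end{proof}

\end{document}
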